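# Block Mean Field Dominates Spanning Trees, Probabilistic Circuits and Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured mean field is easiest to optimize when the tractable subgraph is a disjoint union of induced subgraphs, since each block can then be updated exactly. Spanning trees, probabilistic circuits and tensor networks give up this property in the hope of a tighter bound on the log partition function. We show that the sacrifice is unnecessary. Consider any pairwise model on $n$ variables whose local energies are bounded and whose couplings are bounded away from zero. The bound given by any probabilistic circuit of size $S$ is matched or exceeded, with no error term, by a product over induced blocks of treewidth $O(\log S)$. For spanning trees, constant treewidth suffices. For tree tensor networks of bond dimension $D$, with signed or complex entries, treewidth $O(\log D\,\log^3 n)$ suffices. Neither hypothesis on the model can be dropped. On random regular graphs, induced forests alone are asymptotically as accurate as all circuits and tree tensor networks of subexponential size.

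## 1 Introduction

Structured mean field (Saul and Jordan 1996, Wiegerinck 2000) bounds a log partition function from below by optimizing over a tractable family of distributions. The choice of family determines both the quality of the bound and its cost. One simple choice is to partition the variables into blocks, treat each block exactly, and make different blocks independent (Xing et al. 2003). Many richer choices have been proposed. They include spanning trees, mixtures (Jaakkola and Jordan 1998), arithmetic circuits (Lowd and Domingos 2010) and sum-product networks (Shih and Ermon 2020). Tensor networks with signed entries offer further expressive power (Glasser et al. 2019).

Bouchard-Côté and Jordan (2009) identified what is lost in leaving the simple choice. They call a forest in the model's graph *$v$-acyclic* if no omitted edge closes a cycle in it, and *$b$-acyclic* otherwise. In the first case the components are induced subgraphs, block coordinate ascent is exact, and there is a matching block Gibbs sampler. In the second case these properties fail. They found, however, that a $b$-acyclic subgraph gave better bounds on the Ising lattice, and they argued for using such subgraphs despite the cost. Shih and Ermon (2020) report a further gain from circuits. It is natural to ask whether these families reach a level of accuracy that exact block updates cannot reach at comparable cost.

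We show that they do not. Keep the requirement that blocks be induced subgraphs, and let them have treewidth $w$, so that $w=1$ is the $v$-acyclic case. Under a standard nondegeneracy condition on the model, we prove the following.

- Every $b$-acyclic bound is matched or exceeded with $w=O(1)$.
- The bound of every probabilistic circuit of size $S$ is matched or exceeded with $w=O(\log S)$. Block updates then take time polynomial in $S$, and a polynomial-time randomized algorithm performs the conversion.
- The bound of every tree tensor network of bond dimension $D$ is matched or exceeded with $w=O(\log D\,\log^3 n)$. With $w=O(\varepsilon^{-2}\log D)$, its error is matched to within a factor $1+\varepsilon$.

These statements hold for each individual model, on any graph and at any fixed temperature. The competing distribution need not respect the graph, and its entropy need not be computable.

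Earlier results are of a different kind. Jaakkola and Jordan (1998) observed that a mixture of $D$ distributions improves on its best component by at most $\log D$. A circuit can have exponentially many components, so this does not settle the question. Xing et al. (2004) relate the error of block mean field to the weight of the edges cut. Correlation rounding gives product approximations with an additive error, for dense models (Jain et al. 2019) and for weakly entangled blocks (Brandão and Harrow 2016). In knowledge compilation, Amarilli et al. (2020) show that decomposable circuits representing a monotone CNF of bounded degree and arity *exactly* have size exponential in its treewidth. De Colnet and Mengel (2020) and Leland and Choi (2025) give lower bounds for approximating specially chosen targets. We know of no earlier theorem that block mean field dominates these families.

Cutting a tractable distribution into independent pieces always loses something. Our approach is to place the cuts so that the pieces can be joined again in a different way, with each cut paid for by many edges that become internal to a block. For tensor networks we also need a new decoupling inequality: making blocks independent costs $O(\sqrt{NI})$, where $N$ counts the edges between them and $I$ is the information they share.

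Section 2 defines the families being compared. Section 3 states and proves the domination theorems. Section 4 shows that their hypotheses are needed and treats random regular graphs, and Section 5 concludes.

## 2 Background

### 2.1 Pairwise models

Let $G=(V,E)$ have $n\ge2$ vertices, and let $\mathcal X$ be a set of $r\ge 2$ states. The target distribution is

$$p(x)=\exp\Big\{\sum_{v\in V}\theta_v(x_v)+\sum_{uv\in E}\theta_{uv}(x_u,x_v)-A\Big\},\qquad x\in\mathcal X^V,$$

where $A$ is the log partition function. Write $\operatorname{osc}f=\max f-\min f$.

**Definition 1** *The model is $(\alpha,\beta)$-nondegenerate, for $\alpha,\beta>0$, if*

1. *$\operatorname{osc}\theta_v+\sum_{e\ni v}\operatorname{osc}\theta_e\le\beta$ for every vertex $v$, and*
2. *every edge $e$ has states $s,s',t,t'$ with $\theta_e(s,t)+\theta_e(s',t')-\theta_e(s,t')-\theta_e(s',t)\ge\alpha$.*

Conditions of this form are standard in structure learning (Santhanam and Wainwright 2012). They hold for bounded-degree Ising models, Potts models and $\pm J$ spin glasses at every fixed positive temperature, with bounded fields. They imply that all degrees are at most $\Delta=\lceil2\beta/\alpha\rceil$. Except in Section 4.1, the model is assumed to be $(\alpha,\beta)$-nondegenerate. The letter $C$ denotes a constant depending only on $\alpha,\beta,r$.

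Every distribution $q$ on $\mathcal X^V$ gives a lower bound on $A$:

$$L(q)=\mathbb E_q\Big[\sum_v\theta_v+\sum_e\theta_e\Big]+H(q)=A-\mathrm{KL}(q\|p).$$

Suppose $X\sim q$ is jointly distributed with an auxiliary variable $Z$, and let $q^Z$ be the law of $X$ given $Z$. The first term of $L$ is linear in $q$, so

$$\mathbb E\,L(q^Z)=L(q)-I(X;Z)\ \ge\ L(q)-H(Z).\tag{1}$$

### 2.2 Block mean field

For $U\subseteq V$, let $\operatorname{tw}(U)$ be the treewidth of the induced subgraph $G[U]$. For disjoint $U,U'$, let $e(U,U')$ be the number of edges between them. The *width* of a partition $\mathcal P$ of $V$ is $\max_{P\in\mathcal P}\operatorname{tw}(P)$, and $\operatorname{cut}(\mathcal P)$ is the number of edges joining different blocks. Define

$$\hat A(\mathcal P)=\max\{L(q):q\text{ is a product across }\mathcal P\},\qquad \hat A_w=\max\{\hat A(\mathcal P):\mathcal P\text{ has width}\le w\}.$$

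Let $\mu$ be a distribution for the variables in $U$, and $\rho$ one for the remaining variables. Then

$$L(\mu\otimes\rho)=c(\rho)-\mathrm{KL}(\mu\,\|\,p_U^\rho),\tag{2}$$

where $c(\rho)$ does not depend on $\mu$. Here $p_U^\rho$ is the model on $G[U]$ with the original edge potentials and with vertex potentials

$$\theta_u(s)+\sum_{v\notin U:\,uv\in E}\mathbb E_\rho\,\theta_{uv}(s,X_v).$$

This model is again $(\alpha,\beta)$-nondegenerate.

The *block update* replaces $\mu$ by $p_U^\rho$. It uses only the single-site marginals of $\rho$ and one run of the junction tree algorithm on $G[U]$. A *sweep* updates each block once. By (2), $\hat A(\mathcal P)$ is the structured mean field bound for the subgraph $\bigcup_{P\in\mathcal P}G[P]$. In particular, $\hat A_1$ is the best $v$-acyclic bound.

### 2.3 Richer tractable families

A *probabilistic circuit* is a rooted directed acyclic graph of gates. Each gate $g$ computes a distribution for the variables in a set $V_g$, called its *scope*. A leaf gate computes a distribution for one variable. A product gate multiplies two children with disjoint scopes. A sum gate takes a convex combination of children with a common scope. The root has scope $V$, and the *size* $S$ is the number of gates. These are the usual smooth, decomposable circuits, normalized and with binary products. We do not assume determinism.

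To sample from a circuit, start at the root. Follow both children of each product gate, and one child of each sum gate chosen according to the weights. The gates visited form a random *parse tree* $T$, which has one leaf per variable and contains each gate at most once. The variables are then drawn independently from the leaves of $T$.

**Definition 2** *A circuit is* structured *if the same scopes occur in all its parse trees. The* breadth *of a structured circuit is the largest number of gates with a common scope. The breadth of any other circuit is its size.*

Every marginal of a graphical model of treewidth $k$ with $r$ states per variable has a structured circuit of breadth at most $2r^{k+1}$. This is the standard compilation of a junction tree (Darwiche 2003). Attach a leaf for each observed variable, make the tree binary, prune branches without observed variables, and contract nodes with one child. Each node then needs one product or leaf gate for each of its states, and one sum gate for each state of its parent. In particular, distributions on a $b$-acyclic subgraph have breadth at most $2r^2$.

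Signed networks have no sampling interpretation of this kind, so we describe them by a weaker property. A *tree on $V$* is a rooted tree with leaf set $V$ in which each node has at most two children. The set of leaves below a node $g$ is written $V_g$. Every parse tree is a tree on $V$.

**Definition 3** *A distribution has* information width *at most $k$ if, for some tree on $V$, it satisfies $I(X_{V_g};X_{V\setminus V_g})\le k$ at every node $g$.*

If the matrix $q(x,y)$ of a joint distribution has rank $D$, then by Jensen's inequality

$$I(X;Y)\le\log\sum_{x,y}\frac{q(x,y)^2}{q(x)q(y)}\le\log D.$$

The last step holds because the matrix $q(x,y)/\sqrt{q(x)q(y)}$ has rank $D$ and singular values at most one. So a distribution given by a tensor train or tree tensor network of bond dimension $D$ has information width at most $\log D$, whether the entries of the network are positive, signed or complex. The normalized squared modulus of such a network (a Born machine) has information width at most $2\log D$.

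### 2.4 Treewidth

We need two standard facts. The second compares treewidth with the carving width of Seymour and Thomas (1994).

**Lemma 4** *(a) For disjoint $U,U'$ we have $\operatorname{tw}(U\cup U')\le\max\{\operatorname{tw}(U),\operatorname{tw}(U')\}+e(U,U')$.*

*(b) If $e(U\cap V_g,\,U\setminus V_g)\le K$ at every node $g$ of a tree on $V$, then $\operatorname{tw}(U)\le2K$.*

*Proof.* For (a), join decompositions of the two sets, and add one endpoint of each connecting edge to every bag.

For (b), put each vertex of $U$ in the bag of its own leaf. Orient each edge $uv$ of $G[U]$, and put $u$ in every bag on the path from leaf $u$ to leaf $v$. This is a tree decomposition. Each edge of the tree carries at most $K$ paths, so each bag has at most $\max\{3K/2,K+1\}$ vertices. ∎

## 3 Domination by block mean field

Our two main results are the following.

**Theorem 5** *If $q$ is computed by a circuit of breadth $D\ge2$, then*

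$$\hat A_w\ge L(q)\qquad\text{for }w=C\log D.$$

*Moreover, given the model and the circuit, a randomized algorithm produces a partition of width at most $w$ and a product $q'$ across it with $\mathbb E\,L(q')\ge L(q)$. For fixed $\alpha,\beta,r$, the number of real operations it uses is polynomial in the size of the circuit.*

Taking $D=2r^2$, one constant width dominates every $b$-acyclic subgraph of every model. More generally, width $O(k)$ dominates every approximating model of treewidth $k\ge1$, including models with latent variables.

**Theorem 6** *Let $q$ have information width at most $k$, where $k\ge1$.*

*(a) $\hat A_w\ge L(q)$ for $w=Ck\log^3n$.*

*(b) For $0<\varepsilon\le1$, we have $A-\hat A_w\le(1+\varepsilon)(A-L(q))$ for $w=Ck/\varepsilon^2$.*

### 3.1 The gain from joining two blocks

We first show that every edge with independent endpoints contributes a fixed amount to the error. Induced matchings are used in a similar way in knowledge compilation (Amarilli et al. 2020). Set

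$$\gamma=\frac{\alpha^2e^{-4\beta}}{8r^4\Delta^2}.$$

**Proposition 7** *If $q$ is a product across $\mathcal P$, then $\mathrm{KL}(q\|p)\ge\gamma\operatorname{cut}(\mathcal P)$.*

*Proof.* Let $\pi$ be the law under $p$ of the two endpoints of an edge, given all other variables. Take the states from Definition 1. The corresponding $2\times2$ submatrix of the entrywise square root $\sqrt\pi$ has determinant at least

$$(e^{\alpha/2}-1)\sqrt{\pi(s,t')\pi(s',t)}.$$

Its larger singular value is at most one, so its smaller singular value is at least this determinant. If $\nu$ is a product distribution, then $\sqrt\nu$ has rank one. Therefore

$$\mathrm{KL}(\nu\|\pi)\ \ge\ \|\sqrt\nu-\sqrt\pi\|_F^2\ \ge\ \frac{\alpha^2}{4}\,\pi(s,t')\,\pi(s',t).\tag{3}$$

Every entry of $\pi$ is at least $e^{-2\beta}/r^2$, so the right side is at least $2\Delta^2\gamma$.

Greedily choose an induced matching of $G$ consisting of at least $\operatorname{cut}(\mathcal P)/(2\Delta^2)$ cut edges. Condition on all variables outside the matching. By the chain rule, $\mathrm{KL}(q\|p)$ is at least the expected divergence between the conditional laws.

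The conditional law of $p$ is a product over the matching edges, so this divergence is at least the sum of the divergences on those edges. The conditional law of $q$ is still a product across $\mathcal P$, so (3) applies to each of them. ∎

We will use this lower bound as a guarantee of improvement. Fix an integer $K\ge\Delta$.

**Definition 8** *A* pairing *is a partition of $V$ into* sides *of treewidth at most $15K$, together with a matching of some of the sides, such that matched sides are joined by at most $2K$ edges. The edges between matched sides are the* links. *The* blocks *of the pairing are the unions of matched sides, together with the unmatched sides.*

**Corollary 9** *The blocks of a pairing form a partition of width at most $17K$. If the pairing has $\Lambda$ links and $q$ is a product across its sides, then one sweep over the blocks increases $L(q)$ by at least $\gamma\Lambda$.*

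*Proof.* The width bound is Lemma 4(a). When the sweep reaches a block $U$, the current distribution is $\mu\otimes\rho$, and $\mu$ is still a product across the sides in $U$. By (2), the update gains $\mathrm{KL}(\mu\|p_U^\rho)$. Apply Proposition 7 to the model $p_U^\rho$. ∎

### 3.2 Extracting a pairing from a tree

Let $T$ be a tree on $V$, with its nodes ordered so that children precede parents. Let $M$ be a set of *marked* nodes that contains the root. The *piece* of $g\in M$ is the set of leaves whose lowest marked ancestor is $g$, where a node counts as its own ancestor. A piece may be empty. Any Boolean combination of the sets $V_g$ with $g\in M$ is a union of pieces.

We now construct a pairing that has many links per marked node. Bodlaender et al. (2016) give a deterministic test, running in time $2^{O(K)}n$, that accepts every graph of treewidth at most $2K$. Whenever it accepts, it returns a tree decomposition of width at most $10K+4$. Call $U$ *narrow* if this test accepts $G[U]$.

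Start with $R=V$ and only the root marked. While $R$ is not narrow, perform the following round.

1. Find the first node $g$ of $T$ for which $U=R\cap V_g$ is not narrow. Such a node exists, since the root qualifies. It is not a leaf, and it cannot have a single child, since that child would qualify earlier. So it has two children $g_1,g_2$, and both sets $U_i=R\cap V_{g_i}$ are narrow.
2. If $e(U_1,U_2)>K$, find the first node $h$ of $T$ with $e(U_1\cap V_h,\,U_2)>K$. The node $g_1$ shows that one exists. Make $U_1\cap V_h$ and $U_2$ matched sides, and make $U_1\setminus V_h$ an unmatched side.
3. If instead $e(U_1,U_2)\le K$, find the first node $h$ of $T$ with $e(U\cap V_h,\,U\setminus V_h)>K$. One exists by Lemma 4(b), since $\operatorname{tw}(U)>2K$. Make $U\cap V_h$ and $U\setminus V_h$ matched sides.
4. Mark $g$, $g_2$ and $h$, and delete $U$ from $R$.

When $R$ is narrow, make it an unmatched side and stop. Empty sides are discarded.

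**Proposition 10** *If the procedure takes $m$ rounds, it returns a pairing with at least $Km$ links. The sides are unions of pieces of a set $M$ with $|M|\le3m+1$.*

*Proof.* The sides made in step 2, and the final side, are subsets of narrow sets. In step 3, Lemma 4(a) gives $\operatorname{tw}(U)\le11K+4\le15K$. So all sides have treewidth at most $15K$.

In both steps, the edge count that defines $h$ is at most $\Delta\le K$ at a leaf. At any other node it is at most the sum of the counts at the children. The children of $h$ have counts at most $K$, so the count at $h$ lies in $(K,2K]$. This count is the number of links created in the round.

Finally, every side is a Boolean combination of marked scopes. ∎

### 3.3 Circuits and $b$-acyclic subgraphs

We apply the procedure to the random parse tree of a circuit. Order the gates by increasing size of scope, with gates of equal scope consecutive and with children before parents. Every parse tree inherits this order.

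The procedure inspects $T$ only through questions of one form: *which is the first gate of $T$ whose scope has a given property?* The answer is $g$ exactly when $T$ contains $g$ and contains no earlier gate with the property. Conditioning on such answers preserves a product structure. The next lemma is a probabilistic version of the rectangle property of decomposable circuits (Bova et al. 2016).

**Lemma 11** *Let $M$ and $F$ be sets of gates, with the root in $M$. Let $\mathcal E$ be the event that $T$ contains all of $M$ and none of $F$, and suppose it has positive probability. Then the pieces of $M$ are the same for all $T\in\mathcal E$, and the law of $X$ given $\mathcal E$ is a product across them.*

*Proof.* For two gates of a parse tree, $g$ is above $g'$ exactly when their scopes meet and $g$ comes later in the order. So the ancestor relation on $M$, and hence the pieces, do not depend on $T\in\mathcal E$.

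Cut $T$ just above each marked gate. This gives one fragment for each $g\in M$, which records the choices made at its own sum gates. The leaf gates in this fragment correspond to the piece of $g$. The marked gates attached below it are the same for all $T\in\mathcal E$.

Consequently, replacing a fragment by the corresponding fragment of another tree in $\mathcal E$ gives a parse tree in $\mathcal E$. Thus $\mathcal E$ is a Cartesian product of sets of fragments. The probability of a parse tree is the product of its sum weights, so the fragments are independent given $\mathcal E$. The variables of each piece are drawn from the leaves of its own fragment. ∎

*Proof of Theorem 5.* Take $K=\max\{\Delta,\lceil3\gamma^{-1}\log D\rceil\}$. Sample $(T,X)$ from the circuit and run the procedure on $T$. Let $Z$ be the sequence of answers, two per round. It determines the number of rounds $m$, the marked set and the pairing.

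Given the earlier answers, each question has at most $D$ possible answers. This is immediate when $D$ is the size. In a structured circuit, the scopes that occur in $T$ are known in advance. The scope of the answer is therefore determined, and only the choice of a gate with that scope remains.

The earlier answers also determine whether the procedure stops. Kraft's inequality gives $\sum_zD^{-2m(z)}\le1$, and hence

$$H(Z)\le2\,\mathbb E[m]\log D.$$

Each event $\{Z=z\}$ has the form required by Lemma 11, with $M$ the marked set. (The gate $g_2$ belongs to $T$ whenever the product gate $g$ does.) So $q^Z$ is a product across the sides of the pairing. Let $q'$ be the result of one sweep started from $q^Z$. By Corollary 9, Proposition 10 and (1),

$$\mathbb E\,L(q')\ \ge\ L(q)+\mathbb E[m]\,(\gamma K-2\log D)\ \ge\ L(q)+\mathbb E[m]\log D.\tag{4}$$

Every outcome $q'$ is a product across a partition of width at most $17K\le C\log D$. This proves the inequality in the theorem.

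It remains to check the running time. There are at most $n$ rounds, and each applies the treewidth test to at most $S$ sets. The sweep needs the single-site marginals of $q^Z$. To obtain $\mathbb P(\mathcal E,X_v=s)$, evaluate the circuit on the evidence $X_v=s$, with the gates of $F$ set to zero and each gate of $M$ multiplied by an indeterminate $y$. The required probability is the coefficient of $y^{|M|}$. The tests and the junction tree computations cost $2^{O(K)}\operatorname{poly}(n)$ each, and $2^{O(K)}=D^{O(1)}\le S^{O(1)}$. ∎

If $V$ is narrow, the algorithm returns $p$ itself. Otherwise $m\ge1$, and (4) shows that the domination is strict.

### 3.4 Decoupling at square-root cost

Small mutual information between two sets of variables does not, in general, come from a variable of small entropy that makes them conditionally independent. So Theorem 6 needs another way to create independence.

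For a partition $\mathcal S$ of $Q\subseteq V$ and a distribution $\mu$ on $\mathcal X^Q$, the *total correlation* is

$$\mathrm{TC}_{\mathcal S}(\mu)=\sum_{P\in\mathcal S}H(\mu_P)-H(\mu).$$

For two parts it is the mutual information. Put $b=\beta(1+2\log r)$.

**Proposition 12** *Let $I=\mathrm{TC}_{\mathcal S}(\mu)$, and let $N$ be the number of edges that join different parts of $\mathcal S$. There is a random distribution $\mu^*$, always a product across $\mathcal S$, with the following properties.*

*(a) For every distribution $\rho$ of the variables outside $Q$,*

$$\mathbb E\,L(\mu^*\otimes\rho)\ge L(\mu\otimes\rho)-2\sqrt{bNI}.$$

*(b) If $\mathcal S=\{Q_1,Q_2\}$, then for $i=1,2$ and every partition $\mathcal S'$ of $Q_i$,*

$$\mathbb E\,\mathrm{TC}_{\mathcal S'}(\mu^*_{Q_i})\le\mathrm{TC}_{\mathcal S'}(\mu_{Q_i})+I.$$

The proof combines two classical devices. We first replace $\mu$ by an entropically regularized coupling of its marginals (Csiszár 1975). In that coupling the parts interact only through weakened copies of the edge potentials. We then remove these interactions with the auxiliary variables of Edwards and Sokal (1988).

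*Proof.* If $NI=0$, take the product of the marginals of $\mu$. Otherwise put $\lambda_0=\sqrt{I/(bN)}$. For each of the $N$ edges let $w_e=\theta_e-\min\theta_e$, which takes values in $[0,\beta]$, and let $W=\sum_ew_e$.

*Changing the coupling.* For $\lambda\ge0$, let $\pi_\lambda$ maximize

$$\lambda\,\mathbb E_\pi W-\mathrm{TC}_{\mathcal S}(\pi)$$

over the distributions $\pi$ with $\pi_P=\mu_P$ for all $P\in\mathcal S$. On this polytope the objective is strictly concave. So $\pi_\lambda$ is unique and continuous in $\lambda$, and $\pi_0$ is the product of the marginals.

The entropy has infinite slope at zero, so $\pi_\lambda$ is positive on the product of the supports of the $\mu_P$. Lagrange multipliers then give nonnegative functions $f_P$ with

$$\pi_\lambda(x)=e^{\lambda W(x)}\prod_{P\in\mathcal S}f_P(x_P).\tag{5}$$

If $\mathrm{TC}_{\mathcal S}(\pi_{\lambda_0})\le I$, take $\lambda=\lambda_0$. Otherwise take $\lambda\in(0,\lambda_0)$ with $\mathrm{TC}_{\mathcal S}(\pi_\lambda)=I$. Write $\pi=\pi_\lambda$.

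Comparing $\pi$ with the feasible point $\mu$ gives $\mathbb E_\pi W\ge\mathbb E_\mu W-I/\lambda_0$ in the first case, and $\mathbb E_\pi W\ge\mathbb E_\mu W$ in the second. In both cases $\mathrm{TC}_{\mathcal S}(\pi)\le I$, so $H(\pi)\ge H(\mu)$. The other terms of $L$ depend only on $\rho$ and on the marginals of the parts. Hence

$$L(\pi\otimes\rho)\ge L(\mu\otimes\rho)-I/\lambda_0.\tag{6}$$

*Removing the interactions.* Draw $X\sim\pi$. Independently for each of the $N$ edges $e=uv$, let $Z_e$ be a blank symbol with probability $e^{-\lambda w_e(X_u,X_v)}$, and let $Z_e=(X_u,X_v)$ otherwise. Let $\mu^*$ be the law of $X$ given $Z$.

A blank cancels the factor $e^{\lambda w_e}$ in (5). Any other symbol fixes both endpoints, which makes that factor constant. So $\mu^*$ is a product across $\mathcal S$.

Let $\sigma$ give mass $e^{-\lambda\beta}$ to the blank and spread the remaining mass evenly over $\mathcal X^2$. Given $X$, the likelihood ratio of $Z_e$ with respect to $\sigma$ is at most $e^{\lambda\beta}$ at the blank and at most $r^2$ elsewhere. A symbol other than the blank has probability at most $\lambda\beta$. Therefore

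$$I(X;Z)\le\sum_e\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_e\mid X)\,\big\|\,\sigma\big)\le N\lambda\beta(1+2\log r)\le\lambda_0bN.$$

By (1) and (6), the total loss is at most $I/\lambda_0+\lambda_0bN=2\sqrt{bNI}$. This proves (a).

*Dependence inside a part.* For (b), take $i=1$ and write $Y=X_{Q_2}$. Since $X_{Q_1}$ and $Y$ are independent given $Z$,

$$\mathbb E\,\mathrm{TC}_{\mathcal S'}(\mu^*_{Q_1})=\sum_{P\in\mathcal S'}H(X_P\mid Z,Y)-H(X_{Q_1}\mid Z,Y).$$

Let $Z_P$ collect the symbols of the edges whose endpoint in $Q_1$ lies in $P$. Given $X$, the $Z_P$ are independent, and the law of $Z_P$ depends only on $(X_P,Y)$. Subadditivity of entropy gives

$$I(X_{Q_1};Z\mid Y)\le\sum_PI(X_P;Z_P\mid Y)\le\sum_PI(X_P;Z\mid Y).$$

Thus removing $Z$ from the conditioning can only increase the expression above, and

$$\mathbb E\,\mathrm{TC}_{\mathcal S'}(\mu^*_{Q_1})\le\sum_PH(X_P\mid Y)-H(X_{Q_1}\mid Y)\le\mathrm{TC}_{\mathcal S'}(\pi_{Q_1})+I(X_{Q_1};Y).$$

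Finally, $\pi_{Q_1}=\mu_{Q_1}$ and $I(X_{Q_1};Y)=\mathrm{TC}_{\mathcal S}(\pi)\le I$. ∎

### 3.5 Tensor networks

Let $T$ be a tree witnessing that $q$ has information width at most $k$. Part (b) of Theorem 6 needs only one application of Proposition 12.

*Proof of Theorem 6(b).* Take $K=\max\{\Delta,\lceil16bk/(\gamma\varepsilon)^2\rceil\}$ and start with $R=V$. While some node $g$ has $e(R\cap V_g,R\setminus V_g)>K$, take the first such node, make $R\cap V_g$ a block, and delete it from $R$. What remains is the last block.

By Lemma 4(b), the resulting partition $\mathcal P$ has width at most $2K$. If there were $m$ deletions, then $N=\operatorname{cut}(\mathcal P)\ge Km$.

Each deleted block lies inside its set $V_g$, and all later blocks lie outside that set. By the chain rule, $\mathrm{TC}_{\mathcal P}(q)\le km\le kN/K$. Propositions 12 and 7 now give

$$L(q)-\hat A(\mathcal P)\le2N\sqrt{bk/K}\le\frac\varepsilon2\,\gamma N\le\frac\varepsilon2\big(A-\hat A(\mathcal P)\big).$$

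Rearranging, and using $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, proves the claim. ∎

For part (a), the cost of decoupling must be recovered in full. That cost depends on the numbers of edges between pieces, so we first refine the pairing until all these numbers are small.

Call a marked set *closed* if it contains the lowest common ancestor of any two of its members. When a node $g$ is added to a closed set $M$, one further node restores closure, namely the lowest of the nodes $\operatorname{lca}(g,g')$ with $g'\in M$.

**Proposition 13** *There are a closed set $M$ and a pairing whose sides are unions of pieces of $M$, such that:*

1. *the number of links satisfies $\Lambda\ge K(|M|-1)/64$;*
2. *any two distinct pieces are joined by at most $256K$ edges.*

*Proof.* Among all closed sets $M$ and all pairings whose sides are unions of pieces of $M$, maximize

$$\Lambda-K(|M|-1)/64.$$

Proposition 10, followed by closure, gives a candidate with $\Lambda\ge Km$ and $|M|\le6m+1$. So the maximum is nonnegative, which is the first claim.

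For the second claim we use a simple selection rule. Suppose the vertices of a set have nonnegative weights, each at most $y$, with total greater than $16y$. Take the first node of $T$ below which the weight exceeds $y$, remove the vertices of the set that lie below it, and repeat. Each removed subset has weight in $(y,2y]$. So this can be done eight times, giving eight disjoint subsets defined by eight nodes.

Suppose that two pieces satisfy $e(P,Q)>256K$. Apply the rule to $P$, with weights $e(\{v\},Q)$ and $y=16K$. The piece $P$ lies in a single side, so at most $2K$ links touch it, each with one endpoint in $P$. One of the eight subsets, call it $P'$, therefore touches at most $K/4$ links. It satisfies $e(P',Q)>16K$.

Now apply the rule to $Q$, with weights $e(\{v\},P')$ and $y=K$. In the same way we obtain $Q'\subseteq Q$ that touches at most $K/4$ links and satisfies $K<e(P',Q')\le2K$.

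Remove $P'$ and $Q'$ from their sides and match them to each other. All the new sides are subsets of old sides, so this is again a pairing. The number of links increases by more than $K/2$. Marking the sixteen nodes used and restoring closure adds at most $32$ nodes, which costs at most $K/2$. This contradicts maximality. ∎

*Proof of Theorem 6(a).* Put

$$\ell=\log_{4/3}(2n),\qquad K=\max\{\Delta,\lceil2^{22}\,bk\ell^3/\gamma^2\rceil\}.$$

Take $M$ and the pairing from Proposition 13, and let $t=|M|$. We may contract the nodes of $T$ that have one child beforehand, so that $t\le2n$. If $t=1$, then $V$ is a side and $\hat A_{17K}=A$. Assume $t\ge2$, so that $\Lambda\ge Kt/128$.

*A hierarchy of pieces.* Join each marked node to its lowest marked proper ancestor. Because $M$ is closed, this gives a tree with node set $M$ and maximum degree at most three. Any such tree with at least two nodes has an edge whose removal leaves at most three quarters of the nodes on each side.

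Splitting recursively gives a binary hierarchy whose leaves are the $t$ pieces, with at most $\ell$ levels of splits. For a member $Q$ of the hierarchy, let $t_Q$ be its number of pieces, including empty ones, and let $Q_1,Q_2$ be its children. We also write $Q$ for the union of its pieces.

The sets $Q_1$ and $Q_2$ lie on opposite sides of some cut $(V_g,V\setminus V_g)$ of $T$. Together with Proposition 13, this gives

$$I_q(X_{Q_1};X_{Q_2})\le k,\qquad e(Q_1,Q_2)\le256K\,t_{Q_1}t_{Q_2}\le64K\,t_Q^2.\tag{7}$$

*A potential.* We decouple the hierarchy from the top down, using Proposition 12 at each split. This can increase the information across lower splits, so we track it. For a distribution $\mu$ on $\mathcal X^Q$, define

$$\Phi_Q(\mu)=\sum_{Q'}t_{Q'}\,I_\mu(X_{Q'_1};X_{Q'_2}),$$

where $Q'$ ranges over the members at or below $Q$ that are split. By (7), $\Phi_V(q)\le kt\ell$.

Fix $j\in\{1,\dots,t_Q\}$ and perform only the splits with $t_{Q'}\ge j$. This produces a partition of $Q$. By the chain rule, its total correlation is the sum of the mutual informations across those splits. Summing over $j$ shows that $\Phi_Q$ is a sum of $t_Q$ total correlations.

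Suppose we decouple $\mu$ across $\{Q_1,Q_2\}$, and let $I=I_\mu(X_{Q_1};X_{Q_2})$. Apply Proposition 12(b) to each total correlation in $\Phi_{Q_1}$ and $\Phi_{Q_2}$. This gives

$$\mathbb E\big[\Phi_{Q_1}(\mu^*_{Q_1})+\Phi_{Q_2}(\mu^*_{Q_2})\big]\le\Phi_{Q_1}(\mu_{Q_1})+\Phi_{Q_2}(\mu_{Q_2})+(t_{Q_1}+t_{Q_2})I=\Phi_Q(\mu).$$

So the sum of the potentials of the current factors never increases in expectation. Its expectation is always at most $kt\ell$.

*The total loss.* Consider one level of the hierarchy. Let $I_Q$ be the random mutual information across the split of $Q$ when that level is reached. Then $\sum_Qt_Q\le t$ and $\mathbb E\sum_Qt_QI_Q\le kt\ell$. By Proposition 12(a), (7) and the Cauchy–Schwarz inequality, the expected loss on this level is at most

$$\mathbb E\sum_Q2\sqrt{64\,bK\,t_Q^2I_Q}\ \le\ 16\sqrt{bK}\,\Big(t\ \mathbb E\sum_Qt_QI_Q\Big)^{1/2}\ \le\ 16\,t\sqrt{bKk\ell}.$$

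After all levels, the distribution is a product across the pieces, and hence across the sides. By the choice of $K$, the total expected loss is at most

$$16\,t\sqrt{bKk\ell^3}\ \le\ \gamma Kt/128\ \le\ \gamma\Lambda.$$

By Corollary 9, one sweep gains at least $\gamma\Lambda$. Hence $\hat A_{17K}\ge L(q)$. ∎

## 4 Examples

### 4.1 The hypotheses are needed

Consider Ising models with spins $\pm1$ on the $m\times m$ lattice. This graph has $n=m^2$ vertices and treewidth $m$. Every partition of width less than $m$ has at least two blocks.

**The order $\log D$ is optimal.** With unit couplings, $p$ is itself a structured circuit of breadth $2^{O(m)}$, and it has zero error. By Proposition 7, no partition of width less than $m$ matches it.

**Couplings must be bounded below.** Put coupling $1$ on a Hamiltonian path and coupling $\delta\in(0,1]$ on every other edge. The path is $b$-acyclic, and its Ising distribution has error at most $2\delta|E|$.

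A partition with at least two blocks cuts an edge of the path. Inequality (3), applied to that edge, bounds its error below by a constant independent of $\delta$. For small $\delta$, the path beats every partition of width less than $m$. Thus $b$-acyclic subgraphs do have an advantage when the omitted interactions are very much weaker than the retained ones.

**Local energies must be bounded above.** Take unit couplings and a field $h$ at every vertex. Fix $m$ and let $h\to\infty$. By (3), every partition with at least two blocks has error $\Omega(e^{-4h})$.

Let $q$ be $p$ conditioned on having at most two negative spins. It is a mixture of $O(n^2)$ point masses, so it has a circuit of size $O(n^3)$. Its error is $O(e^{-6h})$. For large $h$, matching this circuit requires width $\sqrt n$.

### 4.2 Random regular graphs

On sparse random graphs, the $v$-acyclic subgraphs of Bouchard-Côté and Jordan (2009) are already optimal to leading order.

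**Proposition 14** *Fix $d\ge3$ and a sequence $k_n=o(n)$. With probability tending to one, a random $d$-regular graph has the following property. For every $(\alpha,\beta)$-nondegenerate model on it, and every $q$ that has a circuit of size at most $e^{k_n}$ or has information width at most $k_n$,*

$$\hat A_1\ge L(q)-o(n).$$

*Proof.* Fix $\varepsilon\in(0,1]$. We have $A-L(q)\le\max_x\log(1/p(x))\le(\beta+\log r)n$. So Theorem 5 or Theorem 6(b) gives a partition $\mathcal P$ of width $w=o(n)$ with $\hat A(\mathcal P)\ge L(q)-C\varepsilon n$.

We use two standard properties of random regular graphs (see Hoory et al. 2006), which hold with probability tending to one. First, for some $\delta=\delta(d,\varepsilon)>0$, every set of $s\le\delta n$ vertices spans at most $(1+\varepsilon)s$ edges. Second, there are $o(n)$ cycles of length at most $1/\varepsilon$.

The graph $\bigcup_PG[P]$ has treewidth at most $w$. Removing at most $1/\delta$ bags of a tree decomposition, chosen greedily from the leaves, leaves components with at most $\delta n$ vertices.

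A component with $s>1/\varepsilon$ vertices has at most $2\varepsilon s$ edges outside a spanning tree. Remove one endpoint of each such edge. Also remove every smaller component that contains a cycle. The set $F$ of all removed vertices has size at most $2\varepsilon n+o(n)$, and every $G[P\setminus F]$ is a forest.

Condition an optimal product across $\mathcal P$ on $X_F$. By (1), some value of $X_F$ loses at most $|F|\log r$. Now replace each factor by the product of its marginals on the trees of $G[P\setminus F]$ and on the vertices of $P\cap F$. This preserves the expected potentials and does not lower the entropy.

The result is a product across a partition of width at most one. Hence $\hat A_1\ge L(q)-C\varepsilon n-o(n)$, and $\varepsilon$ was arbitrary. ∎

For the zero-field Ising model with coupling $0<J\le1/(2d)$, the common limit can be computed. Let $E'$ be a $v$-acyclic subgraph, and let $p'$ be the Ising model on $E'$. Under any external fields, spins at distance $j$ in this forest have covariance at most $(\tanh J)^j$. The covariance matrix therefore has norm at most $\sum_j(dJ)^j\le2$, and $\log\mathbb E_{p'}e^{\langle h,X\rangle}\le\|h\|^2$.

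By duality, $\mathrm{KL}(q\|p')\ge\|\tau\|^2/4$, where $\tau=\mathbb E_qX$. If $q$ is a product across the components of $E'$, then

$$L(q)=n\log2+|E'|\log\cosh J-\mathrm{KL}(q\|p')+J\sum_{uv\in E\setminus E'}\tau_u\tau_v\ \le\ n\log(2\cosh J),$$

because the last sum contributes at most $dJ\|\tau\|^2/2$. The Ising distribution on a spanning tree comes within $\log\cosh J$ of this value.

So the best bound from circuits or tree tensor networks of subexponential size is $n\log(2\cosh J)+o(n)$. Naive mean field gives $n\log2$, and the high-temperature expansion gives $A\ge n\log2+\frac{dn}{2}\log\cosh J$. None of these families removes more than a fraction $2/d+o(1)$ of the error of naive mean field.

## 5 Conclusion

For nondegenerate pairwise models, the property that makes structured mean field easy to optimize costs nothing in accuracy, once the blocks are allowed larger treewidth. Induced blocks dominate $b$-acyclic subgraphs at constant width, probabilistic circuits at polynomial cost, and tree tensor networks at quasi-polynomial cost.

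The constants in our proofs are large and grow exponentially with $\beta$, so a richer family may still be preferable on a small instance. The theorems compare the best bounds that the families contain. They do not say that coordinate ascent finds such a bound from an arbitrary start, and Theorem 6 comes with no efficient algorithm. We also do not know the smallest factor that can replace $\log^3n$ in Theorem 6(a).
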